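\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\la{\lambda}
\def\hl{\hat{\lambda}}
\def\ls{\lambda^*}
\def\hw{\hat{w}}
\def\m{\mathfrak{M}_n}
\def\I{\mathcal{I}}
\def\cP{\mathcal{P}}
\def\Id{\mathrm{Id}}
\def\one{\mathbf{1}}
\def\eps{\epsilon}

\begin{document}
\title{Empirical Likelihood under several biased constraints:\\ the Number, Location and Mass of the Degeneracies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the optimal weights of empirical likelihood under $d$ biased estimating equations. For one equation with light-tailed errors, Ghosh and Chaudhuri showed that a single observation receives an anomalously large weight, and found its location and mass from a two-term expansion of the Lagrange multiplier. They left the case $d\ge2$ open. We obtain the expansion in every dimension, for light-tailed, heavy-tailed or bounded errors satisfying a mild regularity condition, and for fixed or vanishing bias. The degenerate weights sit on the vertices of one face of the convex hull of the sample, and we determine each of the $n$ weights up to a factor $1+o_P(1)$. For unbounded errors there are exactly $d$ degenerate weights for most biases, though not for all. For light-tailed elliptical errors we find the sharp threshold in the bias at which degeneracies appear. Just above it their number has a shifted binomial limit law. Far above it their relative masses are asymptotically uniform on the simplex. We also obtain a scaling limit for the Wilks' statistic under a fixed Gaussian alternative and, for $d=1$, a necessary and sufficient condition for the expansion.
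\end{abstract}

\section{Introduction}
This paper concerns the distribution that maximises the likelihood of a sample, among all distributions on the sample that obey given moment constraints. The method is Owen's empirical likelihood \cite{owen88,owenbook}, and the constraints are called estimating equations \cite{QL}. If the population obeys the constraints, all the optimal weights are close to $1/n$ and the Wilks' statistic has a chi-squared limit. Our subject is the shape of the optimal weights when it does not.

Schennach \cite{schennach} noted that with biased and unbounded estimating functions the Lagrange multiplier $\hl$ tends to zero, and argued informally that a few extreme observations must receive large weights. Polynomial lower bounds on the Wilks' statistic at a wrong parameter value appear in \cite{CVA,LC}. Mass at the edge of the support is also known to arise in related problems: maximum Burg entropy \cite{BL}, minimum divergence under a mean constraint \cite{HT}, and constrained multinomial likelihood \cite{GS}.

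The closest work is that of Ghosh and Chaudhuri \cite{GC}.\footnote{A journal version, written with Gangopadhyay, is \cite{GCG}. We have not seen its full text; all theorem numbers and comparisons refer to \cite{GC}.} Let the values $h_1,\dots,h_n$ of the estimating function be real, with mean $a>0$, and put $m=-\min_i h_i$. Under conditions on the growth of the extremes, their spacing and the decay of the tails, Theorems 3.2 and 3.3 of \cite{GC} give
\begin{equation}\label{eq:GC}
\hl=\frac1m-\frac{1}{na}+o_P\Big(\frac1n\Big),
\end{equation}
and show that the smallest observation has weight asymptotic to $a/m$, far above all the others.\footnote{In \cite{GC} the expansion is displayed with a deterministic equivalent of $m$, but the proof works with $m$ itself. The random centring is needed: for Gaussian errors $1/m$ fluctuates on the scale $(\log n)^{-3/2}$.} The argument uses the ordering of the real line. Section 6 of \cite{GC} raises the question of several constraints, and reports a bivariate simulation with more than one large weight, at positions that are not explained.

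We answer this question for any fixed number $d$ of constraints. Our main result, Theorem \ref{thm:main}, gives the analogue of \eqref{eq:GC} and the asymptotic value of every weight. The extreme observation is replaced by a face of the convex hull of the sample. Theorems \ref{thm:count} and \ref{thm:sphere} determine the number of degenerate weights and, for elliptical errors, the size of the bias at which they appear. These results cover new ground for $d=1$ as well, since they allow polynomial tails and vanishing bias. For $d=1$, Proposition \ref{prop:one} also replaces the conditions of \cite{GC} by one that is necessary and sufficient.

No distributional limit for the Wilks' statistic under a fixed alternative was found in \cite{GC}. Theorem \ref{thm:wilks} provides one for Gaussian errors, after centring.

The proofs compare $\hl$ with the maximiser of a deterministic concave function over a random polytope. The function is built from a modified logarithm, a device used for computation in \cite{owenbook}. We start from the leave-one-out bound for random convex programs \cite{GW,CC} and strengthen it to a quantitative gap between active and inactive constraints. To count the active constraints, we use the fact that the derivative of a projection onto a polyhedron records the dimension of a face, as in \cite{MW}. The resulting binomial law is an analogue of the Steiner formula of convex geometry.

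\section{Set up and Model}
\subsection{Notations and Problem Description}
Let $X_1,X_2,\dots$ be i.i.d., and let $h_i=h(X_i,\theta)\in\R^d$, where $d$ is fixed. Write
\[
h_i=a+\xi_i,\qquad \E\xi_i=0,
\]
and let $h=a+\xi$ be a generic copy. We call $a$ the bias. The optimal weights $\hw$ maximise $\prod_i w_i$ over the probability vectors with $\sum_i w_ih_i=0$. The Wilks' statistic is $\mathbf L=-2\sum_i\log(n\hw_i)$.

The law of $\xi$ is fixed, but $a=a_n$ may depend on $n$. To ensure feasibility, we assume throughout that $-a$ stays in a fixed compact subset of the interior of the convex hull of the support of $\xi$. We write $\bar h=n^{-1}\sum_i h_i$ and $M=\max_{i\le n}|h_i|$. The abbreviation w.h.p.\ means with probability tending to one, and $C$ denotes constants that do not depend on $n$.

\subsection{An Illustrative Example}
\begin{example}
Let the $X_i$ be standard Gaussian in $\R^2$, and let $h(X,\theta)=X-\theta$ with $\theta\neq0$ fixed. The ray from $0$ through $\theta$ leaves the convex hull of the sample at a point $UX_i+(1-U)X_j$ of an edge. We shall see that, with $\m=\sqrt{2\log n}$,
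\[
(\hw_i,\hw_j)\sim\frac{|\theta|}{\m}\,(U,1-U),
\]
that $U$ is asymptotically uniform on $[0,1]$, and that the largest of the other weights is $O_P(\log n/n)$. If instead $|\theta|=c/\m$, there is no degeneracy for $c<1$. For $c>1$ there is one degenerate weight with limiting probability $1/c$, and otherwise there are two.
\end{example}

\subsection{Preliminary Considerations}
Put $s_i(\la)=1+\la\cdot h_i$ and
\[
\cP=\{\la\in\R^d: s_i(\la)\ge0\text{ for all }i\le n\},\qquad \Psi(\la)=\frac1n\sum_i\log s_i(\la).
\]
If $0$ is interior to the convex hull of the $h_i$, then $\cP$ is a polytope and $\Psi$ has a unique critical point $\hl$ in its interior. This point is the maximiser of $\Psi$, and by the usual duality \cite[Section 3.14]{owenbook},
\begin{equation}\label{eq:dual}
\hw_i=\frac1{n s_i(\hl)},\qquad \sum_i\hw_ih_i=0,\qquad \mathbf L=2n\Psi(\hl).
\end{equation}
Almost surely, the convex hull of the $\xi_i$ eventually contains any given compact subset of the interior of the convex hull of their support. Hence there is a constant $K$ such that eventually $\cP\subset\{|\la|<K\}$. All asymptotic statements are made on this event.

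\section{Main Results}
Each result uses some of the following assumptions. The letter $u$ always denotes a unit vector.
\begin{itemize}
\item[(H1)] (Variance) $\E\xi\xi^\top=\Id$.
\item[(H2)] (Unbounded support) $\P(u\cdot\xi>t)>0$ for all $u$ and $t$.
\item[(H3)] (Regular marginals) There are $p>2$ and $\eta>0$ with $\eta+1/p<1/2$, and a concave nondecreasing function $\omega$ on $[0,1]$ with $0\le\omega(x)\le Cx^{1-\eta}$, such that $\E|\xi|^p<\infty$ and every $u\cdot\xi$ has a density $f_u$ satisfying
\[
(1+|t|)f_u(t)\le\omega\big(\P(u\cdot\xi>t)\big),\qquad t\in\R.
\]
\item[(H4)] (Spherical errors with stable maxima) $\xi$ has a spherically symmetric density, and $\max_{i\le n}|\xi_i|/\m\to1$ in probability for some non-random $\m\to\infty$.
\end{itemize}
The weights are invariant under invertible linear maps of the $h_i$. So (H1) only asks for a finite nonsingular covariance, and results for spherical laws apply to elliptical ones. Note that (H4) implies (H2).

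Assumption (H3) holds for Gaussian errors with $\omega(x)=Cx\log(e/x)$. It holds for multivariate Student errors with more than two degrees of freedom, with $\omega(x)=Cx$, and for the uniform law on a ball when $d\ge4$, with $\eta=2/(d+1)$. More generally, suppose that $\xi\in L^p$ has a positive locally Lipschitz density $f$, that $\eta+1/p<1/2$, and that
\[
W=(1+|\xi|)\,|\nabla\log f(\xi)|\in L^{1/\eta}.
\]
Then (H3) holds. Indeed, for $t\ge0$ we have $(1+t)f_u(t)\le\E[W;u\cdot\xi>t]$, and H\"older's inequality applies. For $t<0$, the opposite half-space gives $(1+|t|)f_u(t)\le\E W$, while $\P(u\cdot\xi>t)$ is bounded below. This covers, for instance, finite Gaussian mixtures and independent Laplace coordinates.

Under (H2) any bounded sequence of biases is allowed. We then fix an arbitrary $R$ and take $|a|\le R$.

\subsection{Asymptotic behaviour of $\hl$ under mis-specification}
The leading order requires no regularity. Let $\pi$ be the point of $\cP$ nearest to $\bar h$, and put $Q=2\pi\cdot\bar h-|\pi|^2$.

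\begin{theorem}\label{thm:order}
Assume (H1) and (H2). Almost surely, uniformly in $|a|\le R$,
\[
|\hl-\pi|^2=o(Q),\qquad \hl\cdot\bar h=(1+o(1))\,\pi\cdot\bar h,\qquad \mathbf L=(1+o(1))\,nQ,
\]
and for every fixed $T>1$,
\begin{equation}\label{eq:mass}
\sum_i\hw_i\one\{n\hw_i>T\}=\pi\cdot(\bar h-\pi)+o(Q).
\end{equation}
\end{theorem}

For $a=0$ we have $\pi=\bar h$ w.h.p., and we recover Owen's chi-squared limit. For $d=1$ and fixed $a>0$ we eventually have $\pi=1/m$, so that $m\hl\to1$ and $\mathbf L\sim2na/m$. These are Theorems 3.1 and 3.4 of \cite{GC}, without the growth, spacing and tail conditions.

To describe individual weights, assume (H3), fix $\kappa\in(\eta,\frac12-\frac1p)$, and put $\tau=n^{-\kappa}$. Let $\ell(s)=\int_1^s(x\vee\tau)^{-1}dx$, which equals $\log s$ for $s\ge\tau$. Define the non-random functions
\[
\Phi(\la)=\E\,\ell(1+\la\cdot h),\qquad b(\la)=\nabla\Phi(\la)=\E\frac{h}{(1+\la\cdot h)\vee\tau}.
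\]
The function $\Phi$ is strictly concave (see Lemma \ref{lem:smooth}). Let $\ls$ be its maximiser over $\cP$, and put
\[
\I=\{i:s_i(\ls)=0\},\qquad N=|\I|.
\]
Hyperplanes have probability zero under (H3). So, almost surely, $N\le d$ and the $h_i$, $i\in\I$, are linearly independent. They are the vertices of a (possibly empty) face of the convex hull of the sample. By the Karush--Kuhn--Tucker conditions, there are unique $\beta_i\ge0$ with
\begin{equation}\label{eq:KKT}
b(\ls)+\sum_{i\in\I}\beta_ih_i=0.
\end{equation}
The point $\ls$, the face and the $\beta_i$ depend on the sample only through its convex hull. The following is our main theorem.

\begin{theorem}\label{thm:main}
Assume (H1) and (H3). Then $|\hl-\ls|=O_P(\sqrt{\log n/n})$ and, uniformly in the index,
\begin{equation}\label{eq:weights}
\hw_i=(1+o_P(1))\,\beta_i\quad(i\in\I),\qquad \hw_j=\frac{1+o_P(1)}{ns_j(\ls)}\quad(j\notin\I).
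\end{equation}
W.h.p.\ $\I=\{i:\hw_i>n^{\kappa-1}\}$. Moreover, with $\min\emptyset=\infty$,
\begin{equation}\label{eq:gap}
\max_{j\notin\I}\hw_j=O_P\big(\omega(1/n)\big),\qquad
\frac{\max_{j\notin\I}\hw_j}{\min_{i\in\I}\hw_i}=O_P\big(n\,\omega(1/n)^2M^2\big)=o_P(1).
\end{equation}
On the event $N=d$, let $(h^i)_{i\in\I}$ be the basis dual to $(h_i)_{i\in\I}$. Then $\beta_i=-h^i\cdot b(\ls)$, and
\begin{equation}\label{eq:expansion}
\hl=-\sum_{i\in\I}h^i+\frac1n\sum_{i\in\I}\frac{1+o_P(1)}{\beta_i}\,h^i .
\end{equation}
\end{theorem}

We call the weights $\hw_i$, $i\in\I$, \emph{degenerate}. For Gaussian errors, the ratio in \eqref{eq:gap} is $O_P(\log^3n/n)$. Under (H2) we shall see that $b(\ls)=a+o_P(1)$, so for $d=1$ and fixed $a>0$ the expansion \eqref{eq:expansion} reduces to \eqref{eq:GC}. In that case we can dispense with (H3) and say exactly when the expansion holds.

\begin{proposition}\label{prop:one}
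Let $d=1$, fix $a>0$, and assume (H1) and (H2). Let $h_{(1)}\le h_{(2)}\le\cdots$ be the ordered sample and $m=-h_{(1)}$. Then \eqref{eq:GC} holds if and only if
\[
S_n:=\frac{m^2}{n}\sum_{j\ge2:\ h_{(j)}<-m/2}\frac1{h_{(j)}-h_{(1)}}\longrightarrow0\quad\text{in probability},
\]
where $1/0=\infty$. This is also equivalent to $h_{(1)}$ having weight $(1+o_P(1))a/m$.
\end{proposition}

In the notation of \cite{GC}, the assumptions made there give $S_n=O_P(\m^{\gamma+2}p_{n,\delta})=o_P(1)$. So the proposition contains their expansion.

\subsection{Degeneracy in the Optimal Weights}
We next count the degenerate weights.

\begin{theorem}\label{thm:count}
Assume (H1)--(H3), and let $a$ not depend on $n$.
\begin{itemize}
\item[(i)] For every $a\ne0$, w.h.p.\ $1\le N\le d$, and $\sum_{i\in\I}\beta_ih_i=-a+o_P(1)$.
\item[(ii)] For every $R$, we have $\int_{|a|\le R}\P(N\ne d)\,da\to0$.
\item[(iii)] If $\xi$ is spherically symmetric, then $N=d$ w.h.p.\ for every $a\ne0$.
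\end{itemize}
\end{theorem}

Example \ref{ex:exception} shows that (iii) can fail without symmetry. Under (H4) we can follow the degeneracies from their onset.

\begin{theorem}\label{thm:sphere}
Assume (H1), (H3) and (H4). Let $a=ru$, where $r=r_n\in[0,R]$ and $r\m\to c\in[0,\infty]$.
\begin{itemize}
\item[(i)] If $c<1$, then $N=0$ w.h.p.
\item[(ii)] If $1<c\le\infty$, then
\[
N\Rightarrow1+\mathrm{Binomial}\Big(d-1,\,1-\frac1c\Big),\qquad
\sum_{i\in\I}\hw_i=\Big(1-\frac1c+o_P(1)\Big)\frac r{\m}.
\]
\item[(iii)] Let $c=\infty$, as is the case for a fixed $a\neq 0$. Let $J$ index the vertices of the facet through which the ray $\{-tu:t>0\}$ leaves the convex hull of the $\xi_i$, and let $(U_i)_{i\in J}$ be the barycentric coordinates of the exit point. Then $\I=J$ w.h.p., and
\[
\hw_i=(1+o_P(1))\,\frac{r}{\m}\,U_i,\qquad i\in J.
\]
The vector $(U_i)_{i\in J}$, listed by increasing index, converges in law to the uniform distribution on the simplex.
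\end{itemize}
\end{theorem}

For $h=X-\theta$, the ray in (iii) corresponds to the ray from the true mean through the hypothesised one. The degenerate observations are therefore selected by a facet and need not have the largest norm. This agrees with the simulation in \cite[Section 6]{GC}.

\subsection{Wilks' Statistic under mis-specification}
Theorem \ref{thm:order} gives the size of $\mathbf L$. For Gaussian errors we also obtain its fluctuations. Let $y_1,\dots,y_d\in\R^{d-1}$ have joint density proportional to $v(y)^2\exp(-\frac12\sum_i|y_i|^2)$, where $v(y)$ is the volume of their simplex. Let $Y$ be a uniform point of this simplex, with $Y=0$ if $d=1$. Let $\Gamma_d$ be an independent Gamma$(d,1)$ variable.

\begin{theorem}\label{thm:wilks}
Let $\xi$ be standard Gaussian in $\R^d$, and fix $a=ru$ with $r>0$. Define $\m$ by $\P(u\cdot\xi>\m)=1/n$, and put $\la_0=u/(\m-r)$. Then
\[
\frac{\m^3}{2nr}\big(\mathbf L-2n\Phi(\la_0)\big)\Rightarrow\log\Gamma_d-\tfrac12|Y|^2 .
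\]
\end{theorem}

\section{Discussion}
The integral over $a$ in Theorem \ref{thm:count}(ii) cannot be replaced by a statement for every $a\neq0$.

\begin{example}\label{ex:exception}
Let $d\ge2$ and $\xi=(\xi',\xi'')$. Here $\xi'$ is a Student variable with three degrees of freedom, scaled to unit variance, and $\xi''$ is an independent standard Gaussian vector. Then (H1)--(H3) hold. Take $a=(1,0,\dots,0)$, write $\ls=(\la',\la'')$, and put $m=-\min_ih_i'$, which is of order $n^{1/3}$.

The Gaussian part of the minimising observation is $O_P(1)$, and $\ls\to0$ by \eqref{eq:eps} below. The constraint of that observation thus gives $\la'\le(1+o_P(1))/m$. By Lemma \ref{lem:smooth}(i), $0\le\Phi(\ls)\le\la'-c_0|\ls|^2/2$. Hence $\la'\ge0$, $|\ls|=O_P(n^{-1/6})$ and $\max_i|\la''\cdot\xi_i''|=o_P(1)$. Every $i\in\I$ must then satisfy $h_i'\le-(1-o_P(1))m$. As the tail of $\xi'$ is regularly varying, w.h.p.\ only the minimum does so. Therefore $N=1$ w.h.p.
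\end{example}

We do not treat the critical value $c=1$ in Theorem \ref{thm:sphere}, or a dimension that grows with $n$. We also do not know a necessary and sufficient condition like that of Proposition \ref{prop:one} when $d\ge2$.

\section{The order of the Lagrange multiplier $\hl$}
Under (H2), the convex hull of the $\xi_i$ eventually contains every ball. Therefore
\begin{equation}\label{eq:eps}
\eps_n:=\sup_{|a|\le R}\ \sup_{\la\in\cP}|\la|\to0\quad\text{almost surely}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:order}]
All estimates are almost sure and uniform in $|a|\le R$. Fix $\delta\in(0,1/4)$ and write $x_i=\la\cdot h_i$. By the strong law, uniformly in $|\la|\le\eps_n$,
\begin{equation}\label{eq:slln}
\frac1n\sum_ix_i^2=(1+o(1))|\la|^2+(\la\cdot\bar h)^2,\qquad
\frac1n\sum_ix_i^2\one\{|x_i|>\delta\}=o(|\la|^2).
\end{equation}
The second estimate holds because $|x_i|>\delta$ forces $|\xi_i|>\delta/\eps_n-R$.

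Put $\chi(\la)=2\la\cdot\bar h-|\la|^2$. As $\pi$ is the projection of $\bar h$ onto $\cP$,
\begin{equation}\label{eq:proj}
Q-\chi(\la)\ge|\la-\pi|^2\qquad(\la\in\cP).
\end{equation}
Taking $\la=0$ gives $|\pi|^2\le\pi\cdot\bar h\le Q\le2\pi\cdot\bar h$. In particular $Q\to0$. We use the elementary bounds
\begin{align*}
2\log(1+x)&\le2x-(1-\delta)x^2+x^2\one\{|x|>\delta\}&&(x>-1),\\
2\log(1+x)&\ge2x-(1+\delta)x^2-C_\delta x^2\one\{|x|>\delta\}&&(x\ge-1+\delta).
\end{align*}
Let $t=1-2\delta$, and apply the first bound at $\hl$ and the second at $t\pi$. By \eqref{eq:slln}, for large $n$,
\[
tQ-o(Q)\le2\Psi(t\pi)\le2\Psi(\hl)\le2\hl\cdot\bar h-t|\hl|^2=\chi(t\hl)/t\le Q/t.
\]
Since $\delta$ is arbitrary, $\mathbf L=(1+o(1))nQ$. The same chain gives $0\le Q-\chi(t\hl)\le5\delta Q$, and so $|t\hl-\pi|^2\le5\delta Q$ by \eqref{eq:proj}. Hence $|\hl-\pi|^2=o(Q)$ and $|\hl|^2=|\pi|^2+o(Q)$. The identity $2t\hl\cdot\bar h=\chi(t\hl)+t^2|\hl|^2$ now yields $\hl\cdot\bar h=\pi\cdot\bar h+o(Q)$.

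Finally, take $x_i=\hl\cdot h_i$. By \eqref{eq:dual}, $\sum_i\hw_ix_i^2=\hl\cdot\bar h$. By \eqref{eq:slln}, the terms with $n\hw_i\le T$ contribute $|\hl|^2+o(Q)$. The other terms have $-1<x_i<-(1-1/T)$, so \eqref{eq:slln} shows that there are $o(nQ)$ of them. Each equals $\hw_i+(x_i-1)/n$. This proves \eqref{eq:mass}.
\end{proof}

\section{A canonical expansion for $\hl$}
We first prove Theorem \ref{thm:main}, and assume (H1) and (H3). Choose $q$ with $\kappa<1/q<\frac12-\frac1p$, and define $k>2$ by $1/k=1/p+1/q$. Put $\Delta_n=\sqrt{\log n/n}$ and
\begin{gather*}
g_\la(h)=\frac h{(1+\la\cdot h)\vee\tau},\qquad b_n(\la)=\frac1n\sum_ig_\la(h_i),\\
G_\la(x)=\P(1+\la\cdot h\le x),\qquad \Lambda_n=\{\la:|\la|\le K,\ G_\la(0)\le\tau^q\}.
\end{gather*}
We state three lemmas, deduce the theorem, and then prove the lemmas.

\begin{lemma}\label{lem:smooth}
There are constants $c_0,C>0$ with the following properties.
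\begin{itemize}
\item[(i)] $-\nabla^2\Phi(\la)\succeq c_0\Id$ for $|\la|\le K$.
\item[(ii)] $\E|g_\la(h)|^k\le C$ and $\|\nabla^2\Phi(\la)\|\le C$ for $\la\in\Lambda_n$. W.h.p.\ $\cP\subset\Lambda_n$.
\item[(iii)] W.h.p.\ $M\le n^{1/p}$ and $\sup_{\Lambda_n}|b_n-b|\le C\Delta_n$. Also, uniformly on $\Lambda_n$,
\[
\frac1n\sum_ig_\la(h_i)g_\la(h_i)^\top=\E\, g_\la(h)g_\la(h)^\top+o_P(1).
\]
\end{itemize}
\end{lemma}

So that it is always defined, we now take $\ls$ to be the maximiser of $\Phi$ over $\cP\cap\{|\la|\le K\}$. This changes nothing w.h.p. Let $\la^{(i)}$ be the maximiser when the constraint $s_i\ge0$ is dropped, and put
\[
\sigma=\min_{i\le n}|s_i(\la^{(i)})|.
\]
If $j\notin\I$, then $\ls$ is a local, hence global, maximiser of the problem without constraint $j$. Thus
\begin{equation}\label{eq:loo}
\la^{(j)}=\ls\quad\text{and}\quad s_j(\ls)\ge\sigma\qquad(j\notin\I).
\end{equation}

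\begin{lemma}\label{lem:margin}
We have $1/\sigma=O_P(n\,\omega(1/n))$. In particular $\tau/\sigma=o_P(1)$.
\end{lemma}

\begin{lemma}\label{lem:cone}
Put $\zeta=c_0\sigma/(2M)$. If $\cP\subset\{|\la|<K\}$, then for all real numbers $t_i$,
\[
\Big|\sum_{i\in\I}t_i\beta_ih_i\Big|\ge\zeta\max_{i\in\I}|t_i|.
\]
In particular $\beta_i\ge\zeta/M$ for $i\in\I$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We work on the event that $\cP\subset\{|\la|<K\}$, that the w.h.p.\ statements of Lemma \ref{lem:smooth} hold, and that $\sigma\ge2\tau$. There $M\Delta_n=o(\tau)$, by the choice of $\kappa$. Put
\[
\gamma_i=\hw_i\big(1-s_i(\hl)/\tau\big)_+,\qquad y=\hl-\ls.
\]
The constraint in \eqref{eq:dual} reads $b_n(\hl)+\sum_i\gamma_ih_i=0$. With \eqref{eq:KKT} and Lemma \ref{lem:smooth}, this gives
\[
c_0|y|^2\le\big(b(\ls)-b(\hl)\big)\cdot y\le C\Delta_n|y|+\sum_{i=1}^n\gamma_i\,h_i\cdot y-\sum_{i\in\I}\beta_i\,h_i\cdot y.
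\]
For $i\in\I$ we have $h_i\cdot y=s_i(\hl)>0$ and $\gamma_is_i(\hl)\le1/n$. If $j\notin\I$ and $\gamma_j>0$, then $s_j(\hl)<\tau<s_j(\ls)$ by \eqref{eq:loo}, so $h_j\cdot y<0$. Therefore $c_0|y|^2\le C\Delta_n|y|+d/n$, and $|y|\le C\Delta_n$.

It follows that $\max_i|s_i(\hl)-s_i(\ls)|\le M|y|=o(\tau)$. For $j\notin\I$, this gives $s_j(\hl)=(1+o(1))s_j(\ls)>\tau$ and $\gamma_j=0$. For $i\in\I$, it gives $s_i(\hl)=o(\tau)$ and $\gamma_i=(1+o(1))\hw_i$. We have proved the second half of \eqref{eq:weights} and the description of $\I$.

The segment from $\ls$ to $\hl$ lies in $\cP\subset\Lambda_n$. Hence
\[
\Big|\sum_{i\in\I}(\gamma_i-\beta_i)h_i\Big|=|b(\ls)-b_n(\hl)|\le C\Delta_n.
\]
Lemma \ref{lem:cone} now gives $\max_{i\in\I}|\gamma_i/\beta_i-1|\le CM\Delta_n/\sigma=o(1)$, which completes the proof of \eqref{eq:weights}.

For large $n$ we obtain $\hw_j\le2/(n\sigma)$ for $j\notin\I$, and $\hw_i\ge c_0\sigma/(4M^2)$ for $i\in\I$. Then \eqref{eq:gap} follows from Lemma \ref{lem:margin} and the bound $n\omega(1/n)^2M^2\le Cn^{2\eta+2/p-1}$. Finally, if $N=d$, then
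\[
\hl=\sum_{i\in\I}(\hl\cdot h_i)\,h^i=\sum_{i\in\I}\Big(-1+\frac1{n\hw_i}\Big)h^i.
\]
This gives \eqref{eq:expansion}. The formula for $\beta_i$ is \eqref{eq:KKT}.
\end{proof}

The next two proofs use (H3) in the form
\begin{equation}\label{eq:ode}
G_\la'(x)\le C_0\,\omega(G_\la(x))\qquad\text{for all $\la$ and almost all }x\le1/2.
\end{equation}
This is trivial for $\la=0$. For $\la=-|\la|u\neq0$, we have $G_\la(x)=\P(u\cdot\xi>t)$ with $t=(1-x)/|\la|-u\cdot a$. Then $G_\la'(x)=f_u(t)/|\la|$ and $1/|\la|\le2(|t|+|a|)$, which gives \eqref{eq:ode}.

\begin{proof}[Proof of Lemma \ref{lem:smooth}]
Write $s=1+\la\cdot h$. Since $\P(s=\tau)=0$, the function $\Phi$ is twice continuously differentiable, and
\begin{equation}\label{eq:hess}
-\nabla^2\Phi(\la)=\E\big[g_\la(h)g_\la(h)^\top;\,s>\tau\big].
\end{equation}

(i) Consider $\E[(u\cdot h)^2(1+K|h|)^{-2};\,u'\cdot h>0]$ as a function of $a$ and two unit vectors $u,u'$. It is positive, because $0$ is interior to the convex hull of the support of $h$ and hyperplanes are null. It is lower semicontinuous by Fatou's lemma, so by compactness it has a positive minimum $c_0$. Taking $u'$ in the direction of $\la$ (arbitrary if $\la=0$) proves (i).

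(ii) Integrating \eqref{eq:ode} gives $G_\la(x)^\eta\le G_\la(0)^\eta+Cx$ on $[0,1/2]$. For $\la\in\Lambda_n$ we thus have $G_\la(x)\le C(\tau^q+x^{1/\eta})$ there. Since $q<1/\eta$,
\begin{equation}\label{eq:inverse}
\E(s\vee\tau)^{-q}=\int_\tau^\infty qx^{-q-1}G_\la(x)\,dx\le C.
\end{equation}
H\"older's inequality bounds $\E|g_\la|^k$, and \eqref{eq:hess} then bounds the Hessian. By the $\eps$-net theorem \cite{HW}, w.h.p.\ every open half-space of probability at least $C\log n/n$ contains a sample point. For $\la\in\cP$, the set $\{x:1+\la\cdot x<0\}$ contains none. As $\kappa q<1$, this gives $\cP\subset\Lambda_n$ w.h.p.

(iii) We have $n\P(|h|>n^{1/p})\to0$, so $M\le n^{1/p}$ w.h.p. Replace $g_\la$ by $\tilde g_\la=g_\la\one\{|h|\le n^{1/p}\}$. By (ii) and H\"older's inequality, this changes first moments by $O(n^{1/k-1})$ and second moments by $O(n^{2/k-1})$.

The entries of $\tilde g_\la$ are bounded by $n^{1/k}$ and have bounded variance. Those of $\tilde g_\la\tilde g_\la^\top$ are bounded by $n^{2/k}$ and have variance $O(n^{2/k})$. Both are Lipschitz in $\la$ with constant $O(n^{3/2})$. Apply Bernstein's inequality on an $n^{-2}$-net of $\Lambda_n$ with $O(n^{2d})$ points. W.h.p.\ the two uniform deviations are at most $C\Delta_n$ and $Cn^{1/k}\Delta_n=o(1)$, respectively.
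\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:margin}]
Since $\la^{(1)}$ is independent of $h_1$, the function $G=G_{\la^{(1)}}$ is the conditional distribution function of $s_1(\la^{(1)})$ given $h_2,\dots,h_n$. By \eqref{eq:loo} and exchangeability,
\[
\E G(0)\le\P(1\in\I)\le d/n.
\]
Let $x=\delta/(n\omega(1/n))$. Concavity gives $n\omega(1/n)\ge\omega(1)>0$. So for small $\delta$ we have both $x\le1/2$ and $C_0\delta\le1/2$. Put $z=n\E G(x)$. By Jensen's inequality and concavity,
\[
\E\,\omega(G(x))\le\omega(z/n)\le(z\vee1)\,\omega(1/n).
\]
By \eqref{eq:ode}, $G(x)\le G(0)+C_0x\,\omega(G(x))$. Taking expectations gives $z\le d+\frac12(z\vee1)$, so $z\le2d$. Using \eqref{eq:ode} once more,
\[
\P(\sigma\le x)\le n\E[G(x)-G(-x)]\le2C_0nx\,\E\,\omega(G(x))\le4dC_0\delta.
\]
This is the first claim. The second follows because $\tau n\omega(1/n)\le Cn^{\eta-\kappa}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cone}]
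We may assume that $\sigma>0$. After scaling and a change of sign, we may also assume that $|t_j|\le1$ for all $j$, and that $t_i=-1$ for some $i\in\I$. Put $v=\sum_{j\in\I}t_j\beta_jh_j$ and $y=\la^{(i)}-\ls$.

For $j\in\I$ we have $h_j\cdot y=s_j(\la^{(i)})$. This is nonnegative if $j\ne i$. For $j=i$ it has modulus at least $\sigma$, so $|y|\ge\sigma/M$. Since $\Phi(\la^{(i)})\ge\Phi(\ls)$, Lemma \ref{lem:smooth}(i) and \eqref{eq:KKT} give
\[
\frac{c_0}2|y|^2\le b(\ls)\cdot y=v\cdot y-\sum_{j\in\I}(1+t_j)\beta_j\,h_j\cdot y\le|v|\,|y|.
\]
Hence $|v|\ge c_0|y|/2\ge\zeta$.
\end{proof}

We close this section with the criterion for $d=1$, which does not use (H3).

\begin{proof}[Proof of Proposition \ref{prop:one}]
Write $\hw_{(j)}$ for the weight of $h_{(j)}$, and let $B=\{j:h_{(j)}<-m/2\}$. By Theorem \ref{thm:order}, $m\hl\to1$. So $B$ eventually lies between $\{j:n\hw_{(j)}>3\}$ and $\{j:n\hw_{(j)}>3/2\}$. By \eqref{eq:mass},
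\[
m\hw_{(1)}+V_n\to a,\qquad\text{where }V_n=m\sum_{j\in B\setminus\{1\}}\hw_{(j)}.
\]
By \eqref{eq:dual}, $\hl=1/m-1/(nm\hw_{(1)})$. Thus \eqref{eq:GC} is equivalent to $m\hw_{(1)}=a+o_P(1)$, and so to $V_n=o_P(1)$. Next,
\[
1/\hw_{(j)}=1/\hw_{(1)}+n\hl\,(h_{(j)}-h_{(1)}).
\]
This gives $V_n\le(1+o(1))S_n$. Conversely, if $V_n\le a/4$ and $n$ is large, then $\hw_{(j)}\le\hw_{(1)}/2$ for $j\in B\setminus\{1\}$. The same identity then gives $S_n\le(2+o(1))V_n$.
\end{proof}

\section{Degeneracies in the MLE measure}
In this section (H1)--(H3) hold. By Lemma \ref{lem:smooth}(ii) and \eqref{eq:inverse}, the variables $|g_\la(h)|^2$ and $((1+\la\cdot h)\vee\tau)^{-1}$ are uniformly integrable over $\la\in\Lambda_n$ and $n$. With \eqref{eq:eps}, \eqref{eq:hess} and $b(0)=a$, this shows that, uniformly in $\la\in\cP$,
\begin{equation}\label{eq:local}
\begin{gathered}
\E\, g_\la g_\la^\top=\Id+aa^\top+o_P(1),\qquad \E\big((1+\la\cdot h)\vee\tau\big)^{-1}=1+o_P(1),\\
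b(\la)=a-(\Id+aa^\top)\la+o_P(|\la|).
\end{gathered}
\end{equation}
Here the expectations are over $h$ only. Let $\Pi$ be the orthogonal projection onto the orthogonal complement of the span of $\{h_i:i\in\I\}$. It has rank $d-N$. By \eqref{eq:KKT}, $\Pi b(\ls)=0$, and so $\Pi a=o_P(1)$.

We now hold the $\xi_i$ fixed and regard $\hl$ as a function of $a$, with derivative $D\hl$. The first lemma shows that this derivative detects $N$.

\begin{lemma}\label{lem:deriv}
There are rotation invariant events $E_n$, with $\P(E_n)\to1$, on which $\eps_n\le1$ and $\hl$ is smooth on $\{|a|\le R\}$ with $\|D\hl\|\le3$. Along every sequence $|a_n|\le R$, we have $D\hl=\Pi+o_P(1)$.
\end{lemma}

\begin{lemma}\label{lem:degree}
Let $\xi$ be spherically symmetric, and let $a=ru$ with $0<r=r_n\le R$. Suppose that $\eps_n\le r$ w.h.p., that $\Pi u=o_P(1)$, and that $\hl/r=\alpha u+o_P(1)$ for some $\alpha\in[0,1]$. Then $d-N\Rightarrow\mathrm{Binomial}(d-1,\alpha)$.
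\end{lemma}

\begin{lemma}\label{lem:facet}
Assume (H4), and let $J$ and $U$ be as in Theorem \ref{thm:sphere}(iii). Let $x_J=\sum_{i\in J}\vartheta_i\xi_i$, with $\sum_i\vartheta_i=1$, be the point of the affine hull of the facet nearest to $0$. Then $U$ converges in law to the uniform distribution on the simplex, and $|\vartheta|=O_P(1)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:count}]
By \eqref{eq:local}, $b(\ls)=a+o_P(1)$. So (i) follows from \eqref{eq:KKT}.

For each fixed $a$, Lemma \ref{lem:deriv} gives $\E[d-N]=\E[\operatorname{div}\hl;E_n]+o(1)$, and all these terms are bounded. By dominated convergence and the divergence theorem,
\[
\int_{|a|\le R}\E[d-N]\,da\le C\,\E[\eps_n;E_n]+o(1)\to0.
\]
This proves (ii). Part (iii) is Lemma \ref{lem:degree} with $\alpha=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sphere}]
By (H4), $n\P(|\xi|>(1-\delta)\m)\to\infty$ for every $\delta>0$. The directions of the $\xi_i$ are uniform and independent of their norms. So w.h.p.\ any given spherical cap contains the direction of a point of norm above $(1-\delta)\m$. Covering the sphere by finitely many small caps shows that the convex hull of the $\xi_i$ lies between centred balls of radii $(1\pm o_P(1))\m$. Hence, uniformly in $|a|\le R$,
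\begin{equation}\label{eq:ball}
\m\cP\text{ lies between centred balls of radii }1\pm o_P(1).
\end{equation}
Also $\m=O(n^{1/p})$, so $\m\Delta_n\to0$.

(i) By \eqref{eq:KKT} and \eqref{eq:local},
\[
0\le\sum_{i\in\I}\beta_i=\ls\cdot b(\ls)\le r|\ls|-(1+o_P(1))|\ls|^2.
\]
So $\m|\ls|\le c+o_P(1)$. By \eqref{eq:ball}, $\ls$ is interior to $\cP$ w.h.p.

(ii) If $c<\infty$, then $\m\bar h\to cu$ in probability. By \eqref{eq:ball}, $\m\pi\to u$ in probability and $Q=O_P(\m^{-2})$. Theorems \ref{thm:order} and \ref{thm:main} then show that $\hl/r$ and $\ls/r$ both equal $u/c+o_P(1)$. For $c=\infty$ this follows directly from \eqref{eq:ball}. In both cases \eqref{eq:local} gives
\[
b(\ls)/r=(1-1/c)u+o_P(1).
\]
Hence $\Pi u=o_P(1)$. Also $\eps_n\le r$ w.h.p.\ by \eqref{eq:ball}, so Lemma \ref{lem:degree} applies with $\alpha=1/c$. This gives the law of $N$. Since $\ls$ maximises $\la\cdot b(\ls)$ over $\cP$, we also get $\sum_i\beta_i=\ls\cdot b(\ls)=(1+o_P(1))|b(\ls)|/\m$. The total mass now follows from \eqref{eq:weights}.

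(iii) Let $-\rho u$ be the exit point. Both $\rho$ and $|x_J|$ equal $(1+o_P(1))\m$. W.h.p.\ the point
\[
\la_J=-x_J/(|x_J|^2+a\cdot x_J)
\]
belongs to $\cP$, and its active constraints are those in $J$. By spherical symmetry, $b(\la_J)=\psi_0a-\psi_1\la_J$, where, with $s=1+\la_J\cdot h$,
\[
\psi_0=\E(s\vee\tau)^{-1}=1+o_P(1),\qquad \psi_1\la_J=\E\big[\xi\big(1-(s\vee\tau)^{-1}\big)\big].
\]
Since $|1-(s\vee\tau)^{-1}|\le|\la_J|\,|g_{\la_J}(h)|$, Lemma \ref{lem:smooth}(ii) gives $\psi_1=O_P(1)$. Thus $b(\la_J)=\psi_0a+\psi x_J$ with $\psi=O_P(\m^{-2})$. Now $x_J=\sum_J\vartheta_ih_i-a$ and $\sum_JU_ih_i=-(\rho-r)u$. Therefore
\[
-b(\la_J)=\sum_{i\in J}\Big[(\psi_0-\psi)\frac{rU_i}{\rho-r}-\psi\vartheta_i\Big]h_i.
\]
By Lemma \ref{lem:facet}, $1/U_i$ and $\vartheta_i$ are $O_P(1)$. As $r\m\to\infty$, each bracket equals $(1+o_P(1))rU_i/\m$ and is positive w.h.p. So $\la_J$ satisfies the Karush--Kuhn--Tucker conditions. It follows that $\ls=\la_J$, that $\I=J$, and that the brackets are the $\beta_i$. Theorem \ref{thm:main} completes the proof.
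\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:deriv}]
Write $s_i=s_i(\hl)$ and $A=n^{-1}\sum_ih_ih_i^\top/s_i^2$. Let $E_n$ be the event that $\eps_n\le1$ and that $A\succeq\frac12\Id$ for all $|a|\le R$. Choose $T$ such that $\E[hh^\top;|\xi|\le T]\succeq\frac34\Id$ for all these $a$. By \eqref{eq:eps}, $s_i\to1$ uniformly over the indices with $|\xi_i|\le T$. The law of large numbers then gives $\P(E_n)\to1$.

On $E_n$, the implicit function theorem applies to the equation $n^{-1}\sum_ih_i/s_i=0$. This equation implies $n^{-1}\sum_i1/s_i=1$ and $n^{-1}\sum_ih_i/s_i^2=-A\hl$. So the partial derivatives of its left side in $\la$ and $a$ are $-A$ and $\Id+A\hl\hl^\top$. Hence
\[
D\hl=A^{-1}+\hl\hl^\top,
\]
and $\|D\hl\|\le3$. It remains to show that $A^{-1}=\Pi+o_P(1)$.

Split $A=A_0+A_1$, with $A_0=n^{-1}\sum_ig_{\hl}(h_i)g_{\hl}(h_i)^\top$. By Lemma \ref{lem:smooth}(iii) and \eqref{eq:local}, $A_0=\Id+aa^\top+o_P(1)$. By the proof of Theorem \ref{thm:main} and Lemma \ref{lem:cone}, w.h.p.
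\[
A_1=\frac1n\sum_{i\in\I}(s_i^{-2}-\tau^{-2})h_ih_i^\top\succeq\frac n2\sum_{i\in\I}\beta_i^2h_ih_i^\top\succeq\frac{n\zeta^2}{2d}(\Id-\Pi).
\]
In particular $\Pi A_1=0$. Also $n\zeta^2\to\infty$ in probability, because $\sigma\ge\tau$ and $M\le n^{1/p}$ w.h.p.

For a unit vector $x$, put $y=A^{-1}x$. On $E_n$ we have $|y|\le2$ and $y^\top A_1y\le x\cdot y\le2$. So $y=\Pi y+o_P(1)$. Since $\Pi a=o_P(1)$,
\[
\Pi x=\Pi A_0y=\Pi y+o_P(1)=y+o_P(1),
\]
as required.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:degree}]
For $d=1$, the hypothesis on $\Pi$ says that $N=1$ w.h.p. Let $d\ge2$, and fix $z\in[0,1/2]$. On the rotation invariant event $E_n'=E_n\cap\{\eps_n\le r\}$, consider the map
\[
Z(u)=u+z\hl(ru)/r
\]
on the unit sphere. Since $|Z(u)-u|\le1/2$, the map $Z/|Z|$ is homotopic to the identity and has degree one. So the average of its Jacobian over the sphere is one. If $(u,v_1,\dots,v_{d-1})$ is a positively oriented orthonormal basis, that Jacobian is
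\[
j(u)=|Z(u)|^{-d}\det\big(Z(u),(\Id+zD\hl)v_1,\dots,(\Id+zD\hl)v_{d-1}\big).
\]
It is bounded on $E_n'$. By spherical symmetry, $\E[j(u);E_n']$ does not depend on $u$, and so it equals $\P(E_n')$.

For fixed $u$, the hypotheses give $Z(u)=(1+\alpha z)u+o_P(1)$ and $u=(\Id+z\Pi)u+o_P(1)$. By Lemma \ref{lem:deriv},
\[
j(u)=(1+\alpha z)^{1-d}\det(\Id+z\Pi)+o_P(1)=(1+\alpha z)^{1-d}(1+z)^{d-N}+o_P(1).
\]
Therefore $\E(1+z)^{d-N}\to(1+\alpha z)^{d-1}$ on $[0,1/2]$. These are polynomials of bounded degree, so their coefficients converge. The limit is the binomial generating function evaluated at $1+z$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:facet}]
We may assume that $d\ge2$. By symmetry we may take $u$ uniform on the sphere and independent of the sample. Consider a facet $F$ whose inner half-space contains $0$, and let $x_F$ be the point of its hyperplane nearest to $0$. Given the sample, the exit point has density
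\begin{equation}\label{eq:exit}
\frac{|x_F|}{|S^{d-1}|\,|x|^d},\qquad x\in F,
\end{equation}
with respect to surface measure on $F$. The convex hull lies between centred balls of radii $(1\pm o_P(1))\m$. So this density is constant up to a uniform factor $1+o_P(1)$, which proves the claim about $U$.

Call such a facet \emph{regular} if $|x_F|\ge\m/2$ and its vertices have norm at most $2\m$. The exit facet is regular w.h.p. Write $v_F$ for the $(d-1)$-volume of $F$, and $\vartheta_F$ for the barycentric coordinates of $x_F$. By \eqref{eq:exit}, the ray leaves through a given regular facet with conditional probability comparable to $v_F\m^{1-d}$. Hence
\[
\sum_{F\text{ regular}}v_F\le C\m^{d-1},\qquad
\E\big[|\vartheta|^2;J\text{ regular}\big]\le C\m^{1-d}\,\E\sum_{F\text{ regular}}v_F|\vartheta_F|^2.
\]
So it suffices to show that $\E\sum v_F|\vartheta_F|^2=\E\sum v_F$, with both sums over regular facets.

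We use the affine Blaschke--Petkantschin formula \cite[Theorem 7.2.7]{SW}. It states that Lebesgue measure on $d$-tuples of points of $\R^d$ is a constant multiple of $v(y)\,dy_1\cdots dy_d\,dH$. Here $H$ is the hyperplane through the points, $dH$ is the motion invariant measure, the $y_i$ are the points viewed in $H$, and $v(y)$ is the volume of their simplex.

Fix $H$, and place its origin at its point nearest to $0$. The probability that the other $n-d$ observations lie on the inner side depends only on $H$. The density of $\xi$ and the regularity conditions are unchanged by each reflection $y_j\mapsto-y_j$. Let $D_i$ be the signed volume of the simplex with $y_i$ replaced by the origin of $H$. Then
\[
v(y)^2=\Big(\sum_iD_i\Big)^2,\qquad v(y)^2|\vartheta_F|^2=\sum_iD_i^2.
\]
For $i\neq j$, the product $D_iD_j$ is odd in $y_j$. So the two expressions have the same integral, as required.
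\end{proof}

\section{Asymptotics of the Wilks' statistic}
\begin{proof}[Proof of Theorem \ref{thm:wilks}]
Here $\m\sim\sqrt{2\log n}$, and (H1)--(H4) hold. W.h.p., $\ell(s_i(\hl))$ and $\log s_i(\hl)$ differ only for $i\in\I$. For these indices they differ by at most $\log n$, because $s_i(\hl)\ge1/n$. Integrating the bound on $b_n-b$ along the segment from $0$ to $\hl$, and using Theorem \ref{thm:main}, we get
\begin{equation}\label{eq:LPhi}
\mathbf L/(2n)=\Phi(\hl)+O_P(\Delta_n)=\Phi(\ls)+O_P(\Delta_n).
\end{equation}

Next we find the law of the exit distance $\rho$. As in Lemma \ref{lem:facet}, we may take $u$ uniform. Put $t=|x_J|$. Let $y_1,\dots,y_d$ and $Y_n$ be the vertices and the exit point, in orthonormal coordinates on their hyperplane centred at $x_J$. Write $F_0$ for the standard normal distribution function. By the Blaschke--Petkantschin formula and \eqref{eq:exit}, the joint density of $(t,y,Y_n)$ on $t>0$ is proportional to
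\[
F_0(t)^{n-d}F_0'(t)^d\ \cdot\ v(y)\,e^{-\sum_i|y_i|^2/2}\,\one\{Y_n\in\operatorname{conv}(y)\}\ \cdot\ \frac t{(t^2+|Y_n|^2)^{d/2}}.
\]
Consider the probability law obtained by deleting the last factor. Under it, $t$ and $Y_n$ are independent, and $Y_n$ has the law of $Y$. The variable $x=n(1-F_0(t))$ has density on $(0,n/2)$ proportional to
\[
(1-x/n)^{n-d}\,x^{d-1}\Big(\frac{F_0'(t)}{\m(1-F_0(t))}\Big)^{d-1}.
\]
The ratio in brackets tends to one for fixed $x$, and is at most $(1+\sqrt{2\log(n/x)})/\m$. By dominated convergence $x\Rightarrow\Gamma_d$, and so $\m(t-\m)\Rightarrow-\log\Gamma_d$.

The deleted factor equals $(1+o_P(1))\m^{1-d}$ under both the true law and the modified one. So their total variation distance tends to zero. Since $\rho^2=t^2+|Y_n|^2$, we conclude that
\begin{equation}\label{eq:rho}
\m(\rho-\m)\Rightarrow-\log\Gamma_d+\tfrac12|Y|^2.
\end{equation}

By the proof of Theorem \ref{thm:sphere}(iii), $\ls=\la_J$ w.h.p. Then $\ls\cdot u=1/(\rho-r)$, and the angle between $\ls$ and $u$ has tangent $|Y_n|/t$. Hence
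\[
(\ls-\la_0)\cdot u=-(1+o_P(1))\frac{\rho-\m}{\m^2},\qquad|\ls-\la_0|=O_P(\m^{-2}).
\]
On the segment from $\la_0$ to $\ls$ we have $|\la|=(1+o_P(1))/\m$, and so $G_\la(0)=n^{-1+o_P(1)}$. The segment thus lies in $\Lambda_n$ w.h.p., and the Hessian of $\Phi$ is bounded on it. By symmetry $b(\la_0)$ is parallel to $u$, and $|b(\la_0)-a|\le|\la_0|\,\E[|h|\,|g_{\la_0}(h)|]\to0$. Taylor's formula gives
\[
\Phi(\ls)-\Phi(\la_0)=-(1+o_P(1))\frac{r(\rho-\m)}{\m^2}+O_P(\m^{-4}).
\]
Together with \eqref{eq:LPhi} and \eqref{eq:rho}, this proves the theorem.
\end{proof}

\end{document}
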